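# Limit laws and detection rates for log-spacings tests of regression coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear regression with an unknown intercept, a compact parameter set, bounded random covariates whose density has bounded variation, and a known smooth error density, such as a normal mixture or a Student density. It has been suggested that the slopes can be tested by the analogue of the likelihood ratio test built from $m$-step disjoint spacings. We determine how far this is so for the logarithmic statistic computed from the residuals, when $m=o(n)$ divides $n+1$. For no choice of $m$ does the test gain power against alternatives at distance $n^{-1/2}$. For $m=n^{\mu+o(1)}$ with $\mu\ne 7/9,\,7/8$, we find its limit law under the null hypothesis and under local alternatives. The exact detection rate is $(nm)^{-1/8}$ for $\mu<7/9$, $m^{-2/7}$ for $7/9<\mu<7/8$, and $n^{-1/4}$ for $\mu>7/8$. In the first two ranges, chi-square critical values give a size tending to one. For simple spacings, the maximum spacings estimator of the slopes converges at the rate $(n\log n)^{-1/8}$ and has a quartic exponential limit law.

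*Keywords:* Asymptotic distribution, detection rate, extreme values, linear regression, maximum spacings estimator, residuals, sample spacings.

## 1 Introduction

Let $(x_1,Y_1),\ldots,(x_n,Y_n)$ be independent and identically distributed (iid) observations from the model
$$Y_i=\alpha+x_i^\top\beta+\varepsilon_i,\qquad(\alpha,\beta)\in\Theta\subset\mathbb R^{1+p},$$
where the errors have a known distribution function $F$ with density $f$. We wish to test $H_0:\beta=\beta_0$, the intercept being a nuisance parameter.

For a trial value $(\alpha,\beta)$, let $R_{(1)}\le\cdots\le R_{(n)}$ be the ordered residuals $Y_i-\alpha-x_i^\top\beta$, with $R_{(0)}=-\infty$ and $R_{(n+1)}=\infty$. Suppose that $M=(n+1)/m$ is an integer. The $m$-step disjoint spacings and the logarithmic criterion are
$$D_j=F(R_{(jm)})-F(R_{(jm-m)}),\qquad L=m\sum_{j=1}^M\log(MD_j).$$
The test rejects for large values of
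$$T_n=\frac{2n}{n+1}\Big\{\sup_{\Theta}L-\sup_{\Theta\cap\{\beta=\beta_0\}}L\Big\}.\tag{1}$$
A maximiser $(\hat\alpha,\hat\beta)$ of $L$ is a maximum spacings estimator.

For iid samples without covariates, these procedures are well understood. The estimator is due to Cheng and Amin (1983) and Ranneby (1984). Ghosh and Jammalamadaka (2001) and Ekström et al. (2020) studied it with $-\log$ replaced by other convex functions, and showed that the logarithm is the efficient choice for fixed $m$. Torabi (2006) and Ekström (2013) developed the test for $m=1$. Singh and Misra (2021) treated $m=o(n)$, and obtained the chi-square limit and the local power of the likelihood ratio test.

After their Theorem 4, on composite hypotheses, Singh and Misra propose using the test for regression coefficients when the errors have a mixture or heavy-tailed law. They give no details. Statistic (1) is their logarithmic statistic applied to the variables $F(Y_i-\alpha-x_i^\top\beta)$, which are iid uniform at the true parameter. Maximum spacings estimation in linear regression has been examined by simulation (Thongkairat et al. 2018). We know of no limit theory for it, or for (1).

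The purpose of this paper is to find out what the proposal can achieve. With $m=n^{\mu+o(1)}$, and under the assumptions of Section 2, the answer is as follows.

| Order of the spacings | Size of $T_n$ under $H_0$ | Null limit | Detection rate |
|---|---|---|---|
| $0\le\mu<7/9$ | $\sqrt{(n/m)\log n}$ | normal, after centring and scaling | $(nm)^{-1/8}$ |
| $7/9<\mu<7/8$ | $nm^{-8/7}$ | maximum of a Gaussian field with quartic drift | $m^{-2/7}$ |
| $7/8<\mu\le1$ | $1$ | $\frac12\chi_0^2+\frac12\chi_1^2$ | $n^{-1/4}$ |

We also prove that no sequence $m=o(n)$, the two boundary exponents included, gives power at distance $n^{-1/2}$. The score test does have such power in the same model.

Several earlier findings help to interpret the table. Symmetric spacings tests of fit detect density perturbations of size $(nm)^{-1/4}$ and no smaller (Sethuraman and Rao 1970; Del Pino 1979; Jammalamadaka et al. 1989). Our first rate is the square root of this one. Lockhart (2016) gives a general account of the loss of power caused by invariance. The second row arises by the mechanism of cube root asymptotics (Kim and Pollard 1990). The third combines the boundary limit of Chernoff (1954) with the $n^{-1/4}$ rate known from mixtures (Chen 1995). Spurious local optima of a spacings criterion were noted, in independent component analysis, by Learned-Miller and Fisher (2003).

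These results do not determine the unrestricted supremum in (1). For $\mu<7/9$ it is the maximum of a non-Gaussian random field with polynomially many nearly independent values, and most of our work goes into it.

We write $\xrightarrow{d}$ for convergence in distribution, $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $Z_+=\max(Z,0)$.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2 Tests for Regression Coefficients

Let $(\alpha_0,\beta_n)$ be the true parameter, where $\beta_n\to\beta_0$. Put $\xi_i=x_i-Ex_i$ and $\Sigma=E\xi\xi^\top$, and use the coordinates
$$b=\beta-\beta_n,\qquad a=\alpha-\alpha_0+b^\top Ex .$$
The residuals are then $\varepsilon_i-\xi_i^\top b-a$. The variable $\varepsilon-\xi^\top b$ has distribution function $F_b(y)=EF(y+\xi^\top b)$ and density $f_b$. Hence the variables $U_i(b)=F_b(\varepsilon_i-\xi_i^\top b)$ form a uniform sample for every $b$. With $U_{(0)}=0$ and $U_{(n+1)}=1$, write
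$$L(a,b)=H(b)+A(a,b),\qquad H(b)=m\sum_{j=1}^M\log z_j(b),\qquad z_j(b)=M\{U_{(jm)}(b)-U_{(jm-m)}(b)\}.$$

The law of $H(b)$ does not depend on $b$. The information about the slopes lies in $A$, which compares $f(\cdot-a)$ with $f_b$. Because $E\xi=0$, the difference $f_b-f$ is only of order $|b|^2$, so $A$ decreases like $-n|b|^4$. This weak drift competes with the fluctuations of $H$.

### 2.1 Main Results

We assume the following throughout.

- **(A1)** The covariate is bounded and independent of the error. Its density $f_x$ satisfies $\int|f_x(v+t)-f_x(v)|\,dv\le C|t|$ for all $t\in\mathbb R^p$.
- **(A2)** The density $f$ is positive and three times continuously differentiable. With $\tau=F(1-F)$, we have $f\ge c\tau^{C}$ for some $c,C>0$. For all $T,\kappa>0$ there is a $C$ such that, for all $y$, all $|t|\le T$ and $k=1,2,3$,
$$\frac{f(y+t)}{f(y)}+\frac{f(y)}{f(y+t)}\le C\tau(y)^{-\kappa},\qquad\frac{|f^{(k)}(y+t)|}{f(y)}\le C\tau(y)^{-\kappa}\min\Big\{1,\frac{f(y)}{\tau(y)}\Big\}.$$
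- **(A3)** The set $\Theta$ is compact and $(\alpha_0,\beta_0)$ is an interior point. The ratio $M=(n+1)/m$ is an integer and tends to infinity.

Condition (A1) holds, for example, for the uniform law on a convex body. Condition (A2) holds for the normal, logistic and Student densities, and for finite normal mixtures.

Let $s=-(f',f'')^\top/f$ and $\mathcal I=E\,s(\varepsilon)s(\varepsilon)^\top$. This matrix is positive definite, because $f'$ and $f''$ have linearly independent Fourier transforms. Define
$$J=\mathcal I_{22}-\frac{\mathcal I_{12}^2}{\mathcal I_{11}},\qquad Q(t)=\frac J8(t^\top\Sigma t)^2,\qquad\sigma_m^2=m^2\sum_{i\ge m}i^{-2}-m\in[\tfrac12,1].$$

In Theorems 1–3 we suppose that $\log m/\log n\to\mu$ and $\Delta_n\to\Delta\in\mathbb R^p$. The null hypothesis is the case $\Delta_n=0$.

**Theorem 1.** *Let $0\le\mu<7/9$ and $\beta_n=\beta_0+(nm)^{-1/8}\Delta_n$. Put*
$$u_n=\tfrac12\{p\log(n^7/m^9)\}^{1/2},\qquad r_n=(nm)^{-1/8}\Big(\frac{8\sigma_m}{Ju_n}\Big)^{1/4}.$$
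*Then*

*(a)* $\displaystyle\frac{T_n}{2\sigma_m\sqrt M}-u_n-\frac{Q(\Delta)}{\sigma_m}\xrightarrow{d}Z$;

*(b) $(\hat\beta-\beta_n)/r_n$ converges in distribution to the law on $\mathbb R^p$ with density proportional to $\exp\{-(t^\top\Sigma t)^2\}$.*

Theorem 1 covers every fixed $m$. With any fixed critical value, the size of the test tends to one. Part (a) also supplies correct critical values, namely $2\sigma_m\sqrt M(u_n+z)$ for asymptotic size $1-\Phi(z)$. The power of the corrected test is $\Phi(Q(\Delta)/\sigma_m-z)+o(1)$.

For the next range, let $\mathbb W$ be the continuous centred Gaussian field on $\mathbb R^p$ with $\mathbb W(0)=0$ and
$$E\{\mathbb W(t)-\mathbb W(t')\}^2=2\Big(\int f^2\Big)E|\xi^\top(t-t')|.$$

**Theorem 2.** *Let $7/9<\mu<7/8$ and $\beta_n=\beta_0+m^{-2/7}\Delta_n$. Then*

*(a)* $\displaystyle\frac{m^{8/7}}{2n}T_n\xrightarrow{d}\sup_t\{\mathbb W(t)-Q(t)\}-\mathbb W(-\Delta)+Q(\Delta)$;

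*(b)* $m^{2/7}(\hat\beta-\beta_n)\xrightarrow{d}\arg\max_t\{\mathbb W(t)-Q(t)\}$.

Along each ray from the origin $\mathbb W$ is a Brownian motion, so the supremum is almost surely positive. Chi-square critical values therefore still give a size tending to one.

**Theorem 3.** *Let $7/8<\mu\le1$ and $\beta_n=\beta_0+n^{-1/4}\Delta_n$. Put $\nu=\{2Q(\Delta)\}^{1/2}$. Then*

*(a)* $T_n\xrightarrow{d}Z_+^2-2\nu Z+\nu^2$;

*(b)* $\frac12\sqrt{nJ}\,(\hat\beta-\beta_n)^\top\Sigma(\hat\beta-\beta_n)\xrightarrow{d}Z_+$.

Here the null limit is $Z_+^2$, whatever the number of slopes. With $\chi_p^2$ critical values, the asymptotic size is at most half the nominal level.

In each of the three theorems, $\Delta=0$ gives the null limit, and the limit of the normalised statistic tends to infinity in probability as $|\Delta|\to\infty$. In this sense the detection rates in the table are exact.

### 2.2 Spacings of Arbitrary Order

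The last result places no condition on $\log m/\log n$, and allows any critical values.

**Theorem 4.** *Let $\beta_n=\beta_0+O(n^{-1/2})$. For every real sequence $c_n$ and every $\kappa>0$,*
$$P_{\beta_n}(T_n>c_n+\kappa)\le P_{\beta_0}(T_n>c_n)+o(1).$$

Thus no choice of $m$ gives (1) both a central chi-square limit under $H_0$ and a non-central one at distance $n^{-1/2}$.

## 3 Examples

*Example 1.* Take standard normal errors, one covariate with unit variance, and $m=1$. Then $J=2$ and $\sigma_1^2=\pi^2/6-1$. Under $H_0$,
$$\frac{T_n}{\sqrt{n\log n}}\to\sqrt{7(\pi^2/6-1)}\approx2.12\quad\text{in probability}.$$
The variable $(7n\log n)^{1/8}(8\sigma_1)^{-1/4}(\hat\beta-\beta_0)$ has limiting density $e^{-t^4}/\{2\Gamma(5/4)\}$. The failure thus occurs even in the classical Gaussian model.

*Example 2.* Take standard Cauchy errors. Then $f''/f=(6y^2-2)/(1+y^2)^2$, and the substitution $y=\tan\vartheta$ gives $J=1$. For fixed $m$, the corrected test of asymptotic size $1-\Phi(z)$ has limiting power
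$$\Phi\big((\Delta^\top\Sigma\Delta)^2/(8\sigma_m)-z\big)$$
at $\beta_0+(nm)^{-1/8}\Delta$. Halving the detectable slope requires, asymptotically, 256 times as many observations. The score test requires four times as many.

## 4 Discussion

Two separate effects limit the test. Ordering the residuals discards their pairing with the covariates, and this reduces the rate from $n^{-1/2}$ to $n^{-1/4}$. Changing the slopes also reorders the residuals, which makes the criterion rough. Spacings of high order remove the second effect, but only once $\mu$ exceeds $7/8$.

Our results do not contradict the theorems of Singh and Misra, which concern samples without covariates. They are restricted to the logarithmic statistic with pooled residuals. We have not determined the limit laws at $\mu=7/9$ and $\mu=7/8$. Other convex functions, discrete designs and unknown error scale are not treated.

## Appendix

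The positive constants $c,C$ may change from line to line. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec a$, or $X=O_\prec(a)$, if for every $D$ there is a $C$ such that $P(|X|>a\log^Cn)\le n^{-D}$ for large $n$.

Such bounds will be uniform in all indices, so they hold simultaneously for polynomially many variables. If $X\prec a$, $a\ge n^{-C}$ and $EX^4\le n^C$, then $\|X\|_2\prec a$. Where this is used, the fourth moment bound is trivial or follows from Lemma 1.

### A.1 Uniform samples

Let $V$ be a uniform sample of size $N-1$, where $N=km\le n+1$. Put
$$z_j=k(V_{(jm)}-V_{(jm-m)}),\qquad\psi_m(z)=m(\log z-z+1),\qquad H(V)=m\sum_{j=1}^k\log z_j=\sum_{j=1}^k\psi_m(z_j).$$
We use the representation $z_j=\zeta_j/\bar\zeta$, where the $m\zeta_j$ are iid Gamma$(m,1)$ variables and their normalised mean $\bar\zeta$ is independent of $(z_j)$ (Pyke 1965).

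**Lemma 1.**

*(a) If $z=N(V_{(i+r)}-V_{(i)})/r$, then $E\exp(|\psi_r(z)|/2)\le3$. In particular, $z-1\prec r^{-1/2}$.*

*(b) $\operatorname{Var}H=k\sigma_m^2-\sigma_{km}^2$ and $E\exp(c|H-EH|/\sqrt k)\le2$. If $k\to\infty$, then $(H-EH)/(\sigma_m\sqrt k)\xrightarrow{d}Z$.*

*(c) For a non-random index set $\mathcal J$, $\ \sum_{j\in\mathcal J}\psi_m(z_j)-|\mathcal J|E\psi_m(\zeta_1)\prec|\mathcal J|^{1/2}$.*

*Proof.* If $r\zeta$ is Gamma$(r,1)$, Chernoff's bound gives $P(|\psi_r(\zeta)|>t)\le2e^{-t}$. In (a) we may write $z=E(\zeta\mid z)$. As $|\psi_r|$ is convex, Jensen's inequality proves (a).

Next, $H+\psi_{km}(\bar\zeta)=\sum_j\psi_m(\zeta_j)$, and the two terms on the left are independent. The terms on the right are iid, with variance $\sigma_m^2$ and uniformly exponential tails. This proves (b).

For (c), sum over $\mathcal J$ the identity
$$\psi_m(z_j)-\psi_m(\zeta_j)=\psi_m(1/\bar\zeta)+m(\zeta_j-1)(1-1/\bar\zeta).$$
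If $N\ge\log^2n$, then $1-1/\bar\zeta\prec N^{-1/2}$ and the sum is $O_\prec(1)$, so Bernstein's inequality finishes the proof. If $N<\log^2 n$, then (c) follows from (a). ∎

The following construction compares two dependent uniform samples. Let $(V_i,V_i')$, $i<N$, be iid pairs with uniform marginals and $|V_i-V_i'|\le w$. Fix ranks $0=i_0<\cdots<i_K=N$, and put
$$v_l=V_{(i_l)},\qquad I_l=(v_{l-1},v_l),\qquad\mathcal B=\sigma(v_1,\ldots,v_{K-1}).$$
Call the observations with $V_i\in I_l$ the $l$th *slab*. Given $\mathcal B$, the slabs are independent iid samples from the conditional laws given $V\in I_l$.

In slab $l$, transform $V_i'$ by its conditional distribution function. This gives a uniform sample $W^{(l)}=(W_i)$. Set $\tilde V_i=v_{l-1}+|I_l|W_i$, and set $\tilde V_i=V_i$ for the observations at the cuts. Given $\mathcal B$, the ordered samples $\tilde V$ and $V$ have the same law.

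**Lemma 2.**

*(a) If $V_{(i)}$ is farther than $2w$ from $v_1,\ldots,v_{K-1}$, then $\tilde V_{(i)}=V'_{(i)}$.*

*(b) If $i_l-i_{l-1}=k_lm$ with integers $k_l$, then*
$$H(V')=B+\sum_{l=1}^KH(W^{(l)})+O_\prec\big(\sqrt{K(1+kw)}\big),\qquad B=\sum_l\psi_{k_lm}(k|I_l|/k_l)\prec K.$$
*The error term vanishes when $V'=V$.*

*Proof.* Let $t\in I_l$ be farther than $w$ from the cuts $v_1,\ldots,v_{K-1}$. For a generic pair, $V\le v_{l-1}$ implies $V'\le t$, which in turn implies $V<v_l$. Hence
$$P(V'\le t,\ V\in I_l)=t-v_{l-1}.$$
The monotone map $V'\mapsto\tilde V$ of slab $l$ is therefore the identity near $t$. So the two samples $V'$ and $\tilde V$ have the same counting function near $t$. Since $|V'_{(i)}-V_{(i)}|\le w$, part (a) follows.

For (b), we have exactly $H(\tilde V)=B+\sum_lH(W^{(l)})$. By Lemma 1(a), outside an event of probability $n^{-D}$, part (a) applies to all ranks at distance at least $(1+Nw)\log^Cn$ from the $i_l$. The spacings of $V'$ and $\tilde V$ then agree outside a non-random set $\mathcal J$ with $|\mathcal J|\prec K(1+kw)$. Apply Lemma 1(c) to both samples and subtract. ∎

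**Lemma 3.** *Suppose that $|V_i-V_i'|\le\lambda/k$ with $\lambda\ge1$, and that $E|V_i-V_i'|\le\theta/k$. For every integer $q$ with $\log^2n\le q\le k$,*
$$\|H(V)-H(V')\|_2^2\prec k\,(q\theta^{1/48}+\lambda/q).$$

*Proof.* We first prove a crude bound that does not involve $\lambda$:
$$\|H(V)-H(V')\|_2^2\le Ck^2\theta^{1/48}.\tag{2}$$
We may assume $0<\theta\le1$. Put $d_i=V_{(i)}-V'_{(i)}$. Then $\sum|d_i|$ is the $L_1$ distance between the two counting functions. Their difference has mean zero, and the integral of its variance is at most $N\theta/k$. Hence $\sum E|d_i|\le\sqrt{m\theta}$.

The variance of a beta variable gives $E|d_i-d_{i'}|\le2|i-i'|^{1/2}/N$. Averaging over the ranks $jm-g<i\le jm$, with $g=\lceil m\theta^{1/3}\rceil$, we get
$$\sum_jE|d_{jm}|\le\frac{\sqrt{m\theta}}g+\frac{2\sqrt{g-1}}m\le\frac{3\theta^{1/6}}{\sqrt m}.$$
Thus $X_j=\sqrt m\,|z_j-z_j'|$ satisfies $\sum EX_j\le6k\theta^{1/6}$.

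Let $\Psi_j=|\psi_m(z_j)-\psi_m(z_j')|$. By concavity, $\Psi_j\le X_jX_j^*$, where $X_j^*=\sqrt m\max(|1/z_j-1|,|1/z_j'-1|)$. We have $Em(z_j-1)^2\le1$ and $Ez_j^{-2/3}\le E\zeta_j^{-2/3}\le C$, so Hölder's inequality gives $E(X_j^*)^{1/2}\le C$. Therefore $E\Psi_j^{1/4}\le C(EX_j)^{1/4}$. By Lemma 1(a),
$$E\Psi_j^2\le(E\Psi_j^{1/4})^{1/2}(E\Psi_j^{15/4})^{1/2}\le C(EX_j)^{1/8}.$$
The left side of (2) is at most $k\sum E\Psi_j^2$, so (2) follows from Jensen's inequality.

Now cut into $K\le k/q$ slabs with $q\le k_l<2q$. By Lemma 2(b), $H(V')-H(V)$ is a sum of $K$ conditionally independent centred differences, one for each slab, plus $O_\prec(\sqrt{k\lambda/q})$.

The monotone coupling minimises expected distance. Within a slab we thus have $E|\tilde V-V'|\le E|V-V'|$, and so $E|\tilde V-V|\le2E|V-V'|$. With overwhelming probability, $|I_l|\ge k_l/(2k)$ for all $l$. On this event (2) applies in slab $l$ with
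$$\theta_l=8k^2q^{-1}E\big[|V-V'|\,1\{V\in I_l\}\big],$$
the expectation being over a generic pair. Since $\sum\theta_l\le8\theta k/q$, the conditional variances add up to at most $Cq^2\sum\theta_l^{1/48}\le Ckq\theta^{1/48}$. ∎

**Lemma 4.** *Divide $(0,1)$ into $k_0\le k/\log^2n$ equal bins, and let $\mathcal C$ be generated by the bin counts. Then $\operatorname{Var}E(H\mid\mathcal C)\prec\sqrt{kk_0}$.*

*Proof.* With overwhelming probability, every count is at least $4m$. Work on this event. Suppose that bin $l$ contains $k_l$ whole spacings, and let $\bar z_l$ be the mean of their $z_j$. At most $k_0$ spacings straddle two bins. Write $H=\sum H_l+\sum X_l$. Here $H_l=m\sum\log(z_j/\bar z_l)$, the sum being over the whole spacings of bin $l$, and $X_l$ is $\psi_{k_lm}(\bar z_l)$ plus the term of the spacing that straddles bins $l$ and $l+1$.

Given $\mathcal C$, the $H_l$ are independent, and $H_l$ has the law of $H$ with $k_l$ spacings. By Lemma 1(b),
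$$k\sigma_m^2-2k_0\le\operatorname{Var}\Big(\sum H_l\Bigm|\mathcal C\Big)\le k.$$
The $X_l$ are conditionally 1-dependent. Lemma 1(a), applied to all pairs of ranks, gives $X_l\prec1$. Hence $E\operatorname{Var}(\sum X_l\mid\mathcal C)\prec k_0$. By the Cauchy–Schwarz inequality, $E\operatorname{Var}(H\mid\mathcal C)\ge k\sigma_m^2-O_\prec(\sqrt{kk_0})$. Subtract this from $\operatorname{Var}H\le k\sigma_m^2$. ∎

### A.2 The two parts of the criterion

By (A2), the functions $f',f'',f'''$ are integrable. So $f,f',f''$ are bounded and vanish at infinity. Let $E'$ denote expectation over an independent copy $\xi'$ of $\xi$. Then
$$U_i(b)=E'F\big(\varepsilon_i+(\xi'-\xi_i)^\top b\big),\qquad|U_i(b)-U_i(b')|\le C_1|b-b'|,\tag{3}$$
where $C_1=2\sup f\,\sup|\xi|$.

In the coordinates $(a,b)$, the set $\Theta$ lies in a fixed ball and, for large $n$, contains a fixed neighbourhood of the origin. Below, $(a,b)$ ranges over that ball. Let $[b]$ be a nearest point to $b$ in the lattice $n^{-2p-5}\mathbb Z^p$.

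**Lemma 5.** *With probability tending to one, for all $b$,*
$$H(b)\le H([b])+C\log n\qquad\text{and}\qquad H(b)-H(0)\le C\sqrt M\log n.$$

*Proof.* Put $t=n^{-2p-3}$. For fixed $b$, the probability that some $p+1$ simple spacings of $U(b)$ are all below $Ct$ is $O\{(n^2t)^{p+1}\}$. Use (3) and a $t$-net with $O(t^{-p})$ points. With probability $1-O(1/n)$, no $b$ has more than $p$ simple spacings below $t$. By another union bound, with probability tending to one, all spacings at all lattice points exceed $n^{-C}$.

On passing from $b$ to $[b]$, an $m$-spacing of length at least $t$ changes by a factor $1+O(n^{-2})$. There are at most $p$ other $m$-spacings, and none unless $m\le p$. Each of them lowers $H$ by at most $Cm\log n$. This proves the first bound. The second follows from Lemma 1(b) and a union bound over the lattice. ∎

Put $\eta=(a,b^\top\Sigma b/2)^\top$ and $\rho=|\eta|$. Define
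$$h(v)=\frac{f(y-a)}{f_b(y)}-1,\qquad y=F_b^{-1}(v),$$
and let $\bar h_j$ be the average of $h$ over $(U_{(jm-m)}(b),U_{(jm)}(b))$. Then $A=m\sum\log(1+\bar h_j)=A_1-A_2$, where
$$A_1=m\sum_j\bar h_j,\qquad A_2=m\sum_j\chi(\bar h_j),\qquad\chi(x)=x-\log(1+x)\ge0.$$

**Lemma 6.** *Fix $\kappa>0$. With probability tending to one, $|A_1|\le n^{1/2+\kappa}\rho$ and $A_2\ge cn\rho^2$ for all $(a,b)$. Moreover, $A_2=\frac n2\eta^\top\mathcal I\eta\,(1+o_p(1))$ uniformly for $\rho\le n^{-1/10}$.*

*Proof.* In this proof $\kappa$ is an arbitrarily small positive number. Integrating (A2) gives $F(y+t)\le CF(y)^{1-\kappa}$ for bounded $t$, and the same for $1-F$. Also $F(y-C)\le F_b(y)\le F(y+C)$. Taylor's formula, $E\xi=0$ and (A2) now give
$$|h(v)|\le C\rho\{v(1-v)\}^{-\kappa},\qquad|h'(v)|\le C\rho\{v(1-v)\}^{-1-\kappa}.\tag{4}$$
As $\rho\to0$, they also give $h(v)=\eta^\top s(F^{-1}(v))+o(\rho)$, uniformly on compact subsets of $(0,1)$.

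With probability tending to one, for all $b$, all $1\le i\le n$ and all $j$,
$$n^{-3}\le U_i(b)\le1-n^{-3},\qquad|U_{(jm)}(b)-j/M|\le n^{-1/2}\log n.\tag{5}$$
The first assertion holds when $\min_i\tau(\varepsilon_i)\ge n^{-2}$. The second follows from the Dvoretzky–Kiefer–Wolfowitz inequality on the lattice and (3). By (4),
$$|\bar h_j|\le C\rho\big\{U_{(jm)}^{-\kappa}+(1-U_{(jm-m)})^{-\kappa}\big\}\le C\rho n^{3\kappa},\qquad\sum_j|\bar h_{j+1}-\bar h_j|\le C\rho n^{3\kappa}.\tag{6}$$
Since $\int h=0$, summation by parts gives
$$A_1=(n+1)\sum_{j<M}(\bar h_j-\bar h_{j+1})\{j/M-U_{(jm)}(b)\}.$$
The bound on $A_1$ follows from (5) and (6).

Fix a small $v_0>0$. On $[v_0/2,1-v_0/2]$, the function $1+h$ is bounded away from zero and $|h|+|h'|=O(\rho)$. Hence, uniformly in $(a,b)$,
$$\frac1M\sum_{v_0\le j/M\le1-v_0}\chi(\bar h_j)=\int_{v_0}^{1-v_0}\chi(h)+o(1)\rho^2.\tag{7}$$
For small $\rho$, the expansion of $h$ shows that the integral is at least $c\rho^2$. If $h\equiv0$, then $|E\exp(it\xi^\top b)|=1$ for $t$ near zero, so $b=0$ and $a=0$. By compactness, the bound $c\rho^2$ therefore holds for all $(a,b)$ once $v_0$ is small enough. This proves $A_2\ge cn\rho^2$.

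If $\rho\le n^{-1/10}$, then $\chi(\bar h_j)\le\bar h_j^2$ by (6). We have $U_{(jm)}\ge j/(2M)$ whenever $j/M\ge n^{-1/3}$, and similarly at the upper end. By (6), the indices omitted from (7) thus contribute at most $C\rho^2(\sqrt{v_0}+o(1))$. Insert the expansion of $h$ in (7), and let $v_0\to0$. ∎

Let $A^*(b)$ be the supremum of $A(a,b)$ over admissible $a$, and put $L^*=H+A^*$. With $b_n=\beta_0-\beta_n$,
$$T_n=\frac{2n}{n+1}\Big\{\sup_bL^*(b)-L^*(b_n)\Big\}.\tag{8}$$
Note that $\min_a\eta^\top\mathcal I\eta/2=Q(b)$ and $n^{1/2+\kappa}\rho\le n^{1-\kappa}\rho^2+n^{3\kappa}$. So Lemma 6 gives, for every $\kappa>0$,
$$A^*(b)=-nQ(b)(1+o_p(1))+O_p(n^\kappa)\quad\text{uniformly for }|b|\le n^{-1/10}.\tag{9}$$
By Lemmas 5 and 6, with probability tending to one,
$$L(a,b)\ge L(0,0)\quad\text{implies}\quad n\rho^2\le C\sqrt M\log n+n^\kappa.\tag{10}$$
Put $\bar r=(nm)^{-1/8}\log n$. If $\mu<1$, then (10) confines $\hat b=\hat\beta-\beta_n$ to the ball $|b|\le\bar r/2$.

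### A.3 Proof of Theorem 1

Here $M(nm)^{-1/8}\ge n^c$. Put
$$K=\lceil\log^{20}n\rceil,\qquad\Lambda=\exp(\log^{1/4}n),\qquad S=\exp(\log^{1/3}n).$$
Every positive power of $\Lambda$ dominates every power of $\log n$, and $S$ dominates every power of $\Lambda$.

For $|b|\le2\bar r$, apply Lemma 2 to $(U(0),U(b))$, with $w=2C_1\bar r\le n^{-1/9}$ and with $K$ slabs whose sizes $k_l$ differ by at most one. The slabs do not depend on $b$. Write $H_l(b)=H(W^{(l)}(b))$. Given $\mathcal B$, the processes $H_l(\cdot)$ are independent, and the law of $H_l(b)$ depends only on $k_l$ and $m$.

Let $\tilde G(b)$ be $\sum_lH_l(b)$ standardised to mean zero and variance one. By Lemmas 1(b) and 2(b), uniformly over lattice points,
$$G(b):=\frac{H(b)-EH(0)}{\sigma_m\sqrt M}=\tilde G(b)+O_\prec(n^{-c}).\tag{11}$$

We condition on $\mathcal B$ and assume that $1/(2K)\le|I_l|\le2/K$ for all $l$, which has overwhelming probability. All estimates are uniform over such cuts. Let $\gamma(b,b')$ be the conditional covariance of $\tilde G$.

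**Lemma 7.** *There is a $c>0$ such that, for large $n$, for $|b|,|b'|\le2\bar r$ and $d=b'-b$,*

*(a) $1-\gamma(b,b')\le\Lambda^{-c}$ if $M|d|\le1/\Lambda$;*

*(b) $|\gamma(b,b')-\gamma(0,d)|\le\Lambda^{-c}$ if $M|d|\le pS$;*

*(c) $|\gamma(b,b')|\le\Lambda^{-c}$ if $M|d|\ge\Lambda$.*

*Proof.* It suffices to prove each bound for the correlation within one slab, with interval $I$ and $k$ spacings. In that slab, $\tilde U(b)$ is given by formula (3) with the values of $F$ truncated to the closure of $I$. Consequently,
$$k|W(b)-W(b')|\le CM|d|.\tag{12}$$

(a) Apply Lemma 3 with $\lambda=1$, $\theta=C/\Lambda$ and $q=\lceil\Lambda^{1/96}\rceil$.

(b) The unconditional laws of $(\xi,U(b))$ and $(\xi,U(0))$ are at $L_1$ distance
$$\int E|f(y+\xi^\top b)-f_b(y)|\,dy\le C|b|.$$
At points of $I$ farther than $w$ from its ends, the law of $(\xi,\tilde U(b))$ in the slab is the unconditional law of $(\xi,U(b))$ divided by $|I|$. So the laws of $(\xi,\tilde U(b))$ and $(\xi,\tilde U(0))$ in the slab are within $CKw$ in total variation. They also have the same second marginal.

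We can therefore couple two observations from the slab so that $\tilde U^1(b)=\tilde U^2(0)=v$ always, while $\xi^1=\xi^2$ with probability at least $1-CKw$. Suppose that $\xi^1=\xi^2=\xi$ and that $v$ is farther than $2w$ from the ends of $I$. Then no truncation occurs, and both errors equal $F^{-1}(v)+O(w)$. By (3), both $\tilde U^1(b')$ and $\tilde U^2(d)$ equal
$$v-f(F^{-1}(v))\,\xi^\top d+O(w|d|).$$

Together with (12), this shows that Lemma 3 applies to $(W^1(b'),W^2(d))$ with $\lambda=CS$ and $\theta=CKwS\le n^{-1/10}$. Taking $q=\lceil S^2\rceil$ gives
$$\|H(W^1(b'))-H(W^2(d))\|_2^2\prec k/S.$$
Since $W^1(b)=W^2(0)$, part (b) follows from the Cauchy–Schwarz inequality.

(c) Let $0<\kappa\le1/2$, to be chosen below. Divide $I$ into $k_0=\lfloor k\Lambda^{-\kappa}\rfloor$ bins of equal length $\ell$. Then $\ell\le C\Lambda^{-1/2}|d|\le w$. The bins divide $I^2$ into squares. We claim that spreading the law of $(\tilde U(b),\tilde U(b'))$ uniformly within each square changes it by at most $\Lambda^{-c_1}$ in total variation, where $c_1\in(0,1)$ does not depend on $\kappa$.

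Let $\varpi$ be the unconditional density of $(\varepsilon-\xi^\top b,\ \varepsilon-\xi^\top b')$. A translation of this pair by $t$ is produced by a translation of $(\varepsilon,\xi)$ of length at most $C|t|/|d|$. By (A1) and the integrability of $f'$, the gradient of $\varpi$ has total mass at most $C/|d|$.

We have $f\ge c\tau^C$ and $|f_b-f|+|F_b-F|\le Cw$. Hence there is a $c_2>0$ such that $f_b\ge\Lambda^{-1/8}$ wherever $F_b\in[\Lambda^{-c_2},1-\Lambda^{-c_2}]$, and likewise for $b'$. Call a bin good if it lies in this interval and is farther than $w$ from the ends of $I$.

The preimage of a product of two good bins under $(F_b,F_{b'})$ is a rectangle with sides at most $\ell\Lambda^{1/8}$. By the $L_1$ Poincaré inequality, averaging $\varpi$ over each such rectangle costs in total at most $C\ell\Lambda^{1/8}/|d|\le C\Lambda^{-3/8}$. On each rectangle, the Jacobian $f_bf_{b'}$ is constant up to a factor $1+O(\ell\Lambda^{1/4})$. Conditioning on the slab multiplies these errors by at most $2K$. The remaining squares have probability at most $CK(\Lambda^{-c_2}+w)$. This proves the claim.

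Thus $(W(b),W(b'))$ can be coupled with a pair $(W^\circ,W^\bullet)$ that lies in the same rescaled square, is uniform given that square, and equals the original pair with probability at least $1-\Lambda^{-c_1}$. Both new coordinates are uniform. Choose $\kappa=c_1/200$, and apply Lemma 3 to each coordinate with $\lambda=2\Lambda^\kappa$, $\theta=\lambda\Lambda^{-c_1}$ and $q=\lceil\Lambda^{2\kappa}\rceil$. The replacement changes the correlation by $O_\prec(\Lambda^{-\kappa/2})$.

Given the squares of all observations, $H(W^\circ)$ and $H(W^\bullet)$ are independent. By Lemma 4, their covariance is $O_\prec(k\Lambda^{-\kappa/2})$. ∎

We need two results of Chernozhukov et al. (2017), both on the probabilities of rectangles in $\mathbb R^{N_0}$.

1. Let $X_1,\ldots,X_K$ be independent centred vectors whose coordinates satisfy $K^{-1}\sum_lEX_{lj}^2=1$ and $E\exp(c|X_{lj}|)\le2$. Then $K^{-1/2}\sum X_l$ and the centred Gaussian vector with the same covariance give every rectangle probabilities that differ by at most $C\{\log^7(N_0K)/K\}^{1/6}$ (their Proposition 2.1).
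2. For two centred Gaussian vectors with unit variances, whose covariances differ entrywise by at most $\theta$, the corresponding bound is $C\theta^{1/3}\log^{2/3}N_0$ (the proof of their Theorem 4.1, and Remark 4.1).

The remaining argument uses the usual blocking method for Gaussian maxima (Leadbetter et al. 1983). A concavity argument replaces the computation of exact tail constants.

*Step 1: reduction to independent blocks.* The ball $|b|\le2\bar r$ contains polynomially many lattice points. By result 1 and Lemma 1(b), we may replace $\tilde G$ on these points by a centred Gaussian field $\mathbb G$ with covariance $\gamma$.

Cover the ball $|b|\le\bar r$ by a grid of cubes whose side $\ell_0\sim S/M$ is a multiple of the lattice mesh. Remove from each cube a boundary layer of width $\Lambda/M$, and call the rest its core. Let $\pi_n(x)$ be the probability that $\mathbb G$ exceeds $x$ somewhere on the core of a cube containing the origin. By Lemma 7(b), (c) and result 2, the fields on the cores may be replaced by independent copies of the field on that core.

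*Step 2: a rough tail estimate.* Write $u=u_n$ and $r=r_n$, and let $u/2\le x\le2u$. By Lemma 7(a), with overwhelming probability, $\mathbb G$ oscillates by at most $1/\log n$ on every set of diameter $1/(M\Lambda)$. So on a union of $N_1$ such sets, $\mathbb G$ exceeds $x$ with probability at most $CN_1e^{-x^2/2}$. A core is covered by $C(S\Lambda)^p$ of them.

A core also contains at least $c(S/\Lambda)^p$ lattice points at mutual distance at least $\Lambda/M$. By Lemma 7(c), the field exceeds $x$ at two given such points with probability at most $e^{-2x^2/3}$. Bonferroni's inequality gives a matching lower bound, and so
$$\pi_n(x)=S^pe^{-x^2/2}\Lambda^{O(1)}.\tag{13}$$

Define $\tilde u$ by $\pi_n(\tilde u)=(\ell_0/r)^p$. By (13), $\tilde u^2=2p\log(Mr)+O(\log\Lambda)$, and hence $\tilde u=u+o(1)$.

The boundary layers are covered by $(M\bar r)^pS^{-1}\Lambda^{O(1)}$ of the small sets. For fixed $y$, the probability that $\mathbb G$ exceeds $\tilde u+y/u$ on them is at most $(\bar r/r)^pS^{-1}\Lambda^{O(1)}$, which tends to zero.

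*Step 3: the ratio of tails.* By the inequality of Ehrhard (1983), $x\mapsto\Phi^{-1}P(\max_jX_j\le x)$ is concave for every Gaussian vector $X$. Thus $g=\Phi^{-1}(1-\pi_n)$ is concave.

By (13), $g(x)=x+o(1)$ uniformly on $[u/2,2u]$. Concavity then forces the one-sided derivatives of $g$ to tend to one, uniformly on $[u-1,u+1]$. It also gives $g'\ge1$ everywhere, because $g(x)/x\to1$ as $x\to\infty$ for fixed $n$.

The hazard rate $-(\log\pi_n)'=g'\,\Phi'(g)/\{1-\Phi(g)\}$ is therefore $u(1+o(1))$ on $[u-1,u+1]$, and at least $u/2$ on $[\tilde u,\infty)$. Hence
$$\pi_n(\tilde u+y/u)=(\ell_0/r)^pe^{-y}(1+o(1))\tag{14}$$
locally uniformly in $y$. For all $y\ge0$, the left side is at most $(\ell_0/r)^pe^{-y/2}$.

*Step 4: conclusion.* Put $P_4(t)=(t^\top\Sigma t)^2$. Fix $\lambda>0$ and a bounded box $E_1\subset\mathbb R^p$, with complement $E_2$. Let $\mathcal M_i$ be the maximum of
$$u\{G(rt)-\tilde u\}-\lambda P_4(t)$$
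over the $t\in E_i$ for which $rt$ is a lattice point with $|rt|\le\bar r$.

In the variable $t$, the cubes have side $\ell_0/r\to0$, and the region has radius $\bar r/r\to\infty$. Multiply the probabilities over the independent cores and take logarithms. By (14) we obtain Riemann sums, and the bound after (14) controls their tails. Together with (11), this gives
$$P(\mathcal M_1\le y_1,\ \mathcal M_2\le y_2)\to\exp\Big\{-\sum_{i=1}^2e^{-y_i}\int_{E_i}e^{-\lambda P_4}\Big\}.\tag{15}$$

By (9) and the definition of $r$, uniformly for $|rt|\le\bar r$,
$$u\Big\{\frac{L^*(rt)-EH(0)}{\sigma_m\sqrt M}-\tilde u\Big\}=u\{G(rt)-\tilde u\}-P_4(t)(1+o_p(1))+o_p(1).\tag{16}$$
By Lemma 5 and (10), the suprema of the left side over $E_1$ and $E_2$ are enclosed, up to $o_p(1)$, between lattice maxima with $\lambda$ arbitrarily close to one and with slightly altered boxes. The limit in (15) is continuous in $\lambda$ and in the box.

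The two suprema therefore converge to independent Gumbel variables with locations $\log\int_{E_i}e^{-P_4}$. The first of these exceeds the second with probability $\int_{E_1}e^{-P_4}\big/\int e^{-P_4}$. This proves (b).

It also follows that $\sup L^*=EH(0)+\sigma_m\sqrt M(u+o_p(1))$. By (9),
$$L^*(b_n)=EH(0)+\sqrt M\{\sigma_mG(b_n)-Q(\Delta)+o_p(1)\},$$
and $G(b_n)\xrightarrow{d}Z$ by Lemma 1(b). Substitution in (8) proves (a). ∎

### A.4 Proofs of Theorems 2–4

Write $z_j=z_j(0)$, $y_j=\varepsilon_{(jm)}$ and $V_j=F(y_j)$. Cut the sample $U(0)$ at the ranks $jm+\lfloor m/2\rfloor$, $1\le j\le M-2$. Slab $j$ then contains $V_j$, which divides it into two parts. Let $\mathcal F$ be generated by the cuts and the $V_j$. Given $\mathcal F$, the parts are independent iid samples.

Put
$$N_j(b)=\sum_i\big(1\{\varepsilon_i-\xi_i^\top b\le y_j\}-1\{\varepsilon_i\le y_j\}\big).$$
Let $\bar N_j(b)$ be the same sum restricted to the two parts of slab $j$ and centred given $\mathcal F$. Set $\bar N_0=\bar N_M=0$ and
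$$\mathbb S(b)=\sum_{j<M}(z_j-z_{j+1})\bar N_j(b).$$

**Lemma 8.** *Let $n^{-1/2}\le\delta\le n^{-c_0}/M$ for a fixed $c_0>0$. Uniformly for $|a|,|b|\le\delta$,*

*(a) $H(b)-H(0)\prec M\sqrt\delta$ and $H(b)-H(0)=\mathbb S([b])+O_\prec(n^{-c}M\sqrt\delta)$;*

*(b) $A_1=\sqrt n\,\eta^\top Z_n+O_\prec(\sqrt n\,\rho M\sqrt\delta)$, where $Z_n$ does not depend on $(a,b)$ and $Z_n\xrightarrow{d}N(0,\mathcal I)$.*

*Proof.* (a) With overwhelming probability, each $V_j$ is at least $1/(3M)$ from the cuts, and all $z_j(b)$ lie in $[1/2,2]$. By (3), it then suffices to treat a fixed lattice point $b$. By Lemma 2(a), we may replace $U_{(jm)}(b)$ by $\tilde U_{(jm)}(b)$. After this replacement, the variables
$$X_j=\psi_m(z_j(b))-\psi_m(z_j)$$
are centred given $\mathcal B$, and $X_j$ depends only on slabs $j-1$ and $j$.

Only slab $j$ contributes to $N_j(b)$. The size of each of its parts is $(n+1)(1+O_\prec(m^{-1/2}))$ times the probability of that part. The probabilities of crossing $y_j$ downwards and upwards are $O(\delta)$, and their difference is $F_b(y_j)-V_j=O(\delta^2)$. Hence
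$$N_j=\bar N_j+(n+1)\{F_b(y_j)-V_j\}+O_\prec(1+n\delta/\sqrt m),$$
and $\bar N_j\prec\sqrt{n\delta}$ by Bernstein's inequality.

The point $F_b(y_j)$ lies between the order statistics of $U(b)$ of ranks $jm+N_j$ and $jm+N_j+1$. So Lemma 1(a) gives
$$(n+1)\{U_{(jm)}(b)-F_b(y_j)\}=-N_j+O_\prec(1+|N_j|^{1/2}).$$
Combining the last two displays, we obtain
$$m\{z_j(b)-z_j\}=-(\bar N_j-\bar N_{j-1})+O_\prec(n^{-c}\sqrt{n\delta}),\qquad z_j(b)-z_j\prec\sqrt{n\delta}/m.\tag{17}$$

Put $X_j^0=(z_j-1)(\bar N_j-\bar N_{j-1})$. As $z_j-1\prec m^{-1/2}$, Taylor's formula and (17) give
$$X_j\prec\sqrt{M\delta},\qquad X_j-X_j^0\prec n^{-c}\sqrt{M\delta}.$$
The variable $X_j^0$ is also centred given $\mathcal B$ and depends only on slabs $j-1$ and $j$. Truncate at the levels just displayed, which changes the conditional means negligibly, and apply Hoeffding's inequality separately to even and odd $j$. This gives $\sum X_j\prec M\sqrt\delta$ and $\sum(X_j-X_j^0)\prec n^{-c}M\sqrt\delta$. Since $\sum X_j^0=\mathbb S(b)$, part (a) follows.

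(b) Let $\bar s_j$ be the mean of $s$ under $f$ restricted to $(y_{j-1},y_j)$, and put $Z_n=n^{-1/2}m\sum\bar s_j$. Then $\sum z_j\bar s_j=0$ and $\sum|z_j\bar s_j|\le CM$.

Uniformly in $y$,
$$F(y-a)-F_b(y)=-\eta^\top(f(y),f'(y))^\top+O(a^2+|b|^3).$$
The order statistics of $\varepsilon_i-\xi_i^\top b$ differ from those of $\varepsilon_i$ by $O(\delta)$. Taking increments between consecutive cut points, we get
$$z_j(b)\bar h_j=z_j\eta^\top\bar s_j+O(M\rho\delta).$$
Insert this in $A_1=m\sum z_j(b)\bar h_j\{1/z_j(b)-1\}$ and use (17). The result is
$$A_1-\sqrt n\,\eta^\top Z_n\prec\frac{nM\rho\delta}{\sqrt m}+\frac{n\rho\sqrt{n\delta}}m\le C\sqrt n\,\rho M\sqrt\delta.$$

It remains to compare $\sqrt nZ_n$ with $\sum_is(\varepsilon_i)$. Given the $y_j$, the $m-1$ errors inside the $j$th interval are iid, and $s$ has mean $\bar s_j$ on them. Let $\bar s$ be the step function with the values $\bar s_j$. The total conditional variance is at most $Cn\int|s-\bar s|^2f$. This is $o_p(n)$, because the largest $V_j-V_{j-1}$ tends to zero.

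The remaining terms are $\sum_{j<M}s(y_j)-\sum_j\bar s_j$. By (A2) they are $O_p(Mn^\kappa)$ for every $\kappa>0$, and hence $o_p(\sqrt n)$ since $M\le n^{1/2-c_0}$. The central limit theorem completes the proof. ∎

*Proof of Theorem 2.* Put $\delta=m^{-2/7}$ and $\lambda_n=M\sqrt\delta=(n+1)\delta^4$. As $7/9<\mu<7/8$, we have $M\bar r\le n^{-c}$ and $\lambda_n\ge n^c$.

The variables $m(\zeta_j-\zeta_{j+1})^2$ are 1-dependent, with mean 2 and bounded variance. Also $f\circ F^{-1}$ is uniformly continuous. Hence, in probability,
$$\frac mM\sum_{j<M}(z_j-z_{j+1})^2\to2,\qquad\frac mM\sum_{j<M}(z_j-z_{j+1})^2f(y_j)\to2\int f^2.\tag{18}$$

Given $\mathcal F$, the process $\mathbb S$ is a centred sum of independent terms. Up to an additive constant, each term is a multiple of the indicator of a half-space in $b$. Such an array has bounded pseudodimension, so it is manageable in the sense of Pollard (1990). On $|b|\le\delta'$, a term from slab $j$ has the envelope
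$$|z_j-z_{j+1}|\,1\{|\varepsilon_i-y_j|\le C\delta'\}.$$
Pollard's maximal inequality (his Section 7) bounds the second moment of the supremum by a constant times the sum of the second moments of the envelopes. By (18), with probability tending to one,
$$E\Big(\sup_{|b|\le\delta'}\mathbb S(b)^2\Bigm|\mathcal F\Big)\le CM^2\delta'\quad\text{for all }\delta'>0.\tag{19}$$

Consider $\mathbb S(\delta t)/\lambda_n$ for $t$ in a compact set. Its envelopes are $O_\prec\{(Mn\delta)^{-1/2}\}$, so they tend to zero, and their second moments have a bounded sum. We have
$$E|F(y+\delta\xi^\top t)-F(y+\delta\xi^\top t')|=\delta f(y)E|\xi^\top(t-t')|+O(\delta^2).$$
By (18), the sums of the second moments of the increments thus converge, uniformly in $t,t'$, to $2(\int f^2)E|\xi^\top(t-t')|$. The squared means contribute only $O_p(M\delta)$. These are the hypotheses of the functional central limit theorem for manageable arrays (Pollard 1990, Theorem 10.6), and so $\mathbb S(\delta\,\cdot)/\lambda_n$ converges weakly to $\mathbb W$. By Lemma 8(a) and (9),
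$$\{L^*(\delta t)-L^*(0)\}/\lambda_n\ \xrightarrow{d}\ \mathbb W(t)-Q(t)\tag{20}$$
in the topology of uniform convergence on compact sets.

By (10), $|\hat b|\le\bar r$ with probability tending to one. On the shell $2^{i-1}\delta<|b|\le2^i\delta$ within this ball, (9) gives $A^*(b)-A^*(0)\le-c\lambda_n2^{4i}$. Apply Lemma 8(a) and (19) with radius $2^i\delta$. Outside a single event of vanishing probability, $\hat b$ lies in this shell with probability at most $C2^{-7i}$. Hence $\hat b/\delta$ is tight.

The limit in (20) tends to $-\infty$ as $|t|\to\infty$. It is a continuous Gaussian process with non-degenerate increments, so its maximiser is almost surely unique (Kim and Pollard 1990, Lemma 2.6). Both assertions now follow from (8), (20) and the continuous mapping theorem. ∎

*Proof of Theorem 3.* Here $M\le n^{1/8-c}$, and (10) allows us to assume $|b|\le n^{-1/5}$. Apply Lemma 8(a) with dyadic radii starting from $n^{-1/4}$. With probability tending to one,
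$$|H(b)-H(0)|\le n^{-c}(1+n|b|^4)\quad\text{for all such }b.$$
Fix a small $\kappa>0$. By Lemma 6, $L(a,b)-L(0,0)\to-\infty$ in probability, uniformly over the points of this region with $\rho>n^{-1/2+2\kappa}$.

On the remaining set, use Lemma 8 with $\delta=Cn^{-1/4+\kappa}$. For small enough $\kappa$ its error terms are $o_p(1)$, and therefore
$$L(a,b)-L(0,0)=\sqrt n\,\eta^\top Z_n-\tfrac n2\eta^\top\mathcal I\eta\,(1+o_p(1))+o_p(1).\tag{21}$$
In particular, $\sqrt n\,\eta$ is tight at the maximisers.

Put $\nu(b)=\frac12\sqrt{nJ}\,b^\top\Sigma b$ and $Z_n^*=J^{-1/2}(Z_{n2}-\mathcal I_{12}Z_{n1}/\mathcal I_{11})$, so that $Z_n^*\xrightarrow{d}Z$. Maximising (21) over $a$ gives, uniformly for bounded $\nu(b)$,
$$L^*(b)-L^*(0)=\nu(b)Z_n^*-\tfrac12\nu(b)^2+o_p(1).$$
The quadratic is maximised over $\nu(b)\ge0$ at $(Z_n^*)_+$, and $\nu(b_n)\to\nu$. In view of (8), both assertions follow. ∎

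*Proof of Theorem 4.* By passing to subsequences, we may assume that $\log m/\log n\to\mu$.

Suppose that $\mu<7/9$. Theorem 1(a), with $\Delta=0$, gives the same normal limit under $\beta_n$ and under $\beta_0$. The convergence of the distribution functions is uniform, and the result follows.

Suppose that $\mu\ge7/9$. Generate both experiments from the same covariates and errors, so that they have the same function $L(a,b)$. By (10), their unrestricted suprema are attained near the origin. They therefore coincide with probability tending to one.

The restricted suprema are taken at $b=b_n=O(n^{-1/2})$ and at $b=0$. By Lemma 6, only $|a|\le\delta=n^{-1/2+1/100}$ matters. Since $M\le n^{2/9+o(1)}$, we have $(1+\sqrt n\,\delta)M\sqrt\delta\le n^{-c}$. So Lemma 8 again gives (21) on this set. Both restricted suprema thus equal
$$L(0,0)+\frac{Z_{n1}^2}{2\mathcal I_{11}}+o_p(1).$$
The two versions of $T_n$ differ by $o_p(1)$, which proves the theorem. ∎
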